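# MULTIVARIATE INTEGRATION WITH RESPECT TO GENERAL MEASURES UNDER SACKS–YLVISAKER CONDITIONS

Claude

*Autonomous unpublished manuscript*

We study minimal errors of linear estimators for the integral of a random field with respect to a general measure. The covariance kernel is a tensor product of Sacks–Ylvisaker kernels, $\nu$ of which have the minimal regularity $\gamma$. Under their hypotheses, the order $n^{-\gamma-1}(\log n)^{(\nu-1)/2}$ found by Ritter, Wasilkowski and Woźniakowski for Lebesgue measure is shown to hold for every nonsingular finite measure on the open cube if $\nu\le2$. If $\nu\ge3$, it holds for all nonzero weights of logarithmic $L_1$-smoothness $(\nu-2)(\gamma+1/2)$, and this threshold is sharp. At and below the threshold we determine the exact order for the worst measure of each smoothness.

**1. Introduction.** Let $Y$ be a zero mean random field on $D=[0,1]^d$ with continuous covariance kernel $K$. Let $\mu$ be a finite signed Borel measure on $D$, with total variation $\|\mu\|$. The minimal error of linear estimators for $\int Y\,d\mu$ that use $n$ observations is

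$$e_n(\mu,K)=\inf_{t_i\in D,\ a_i\in\mathbb R}\Big(E\Big(\int_DY\,d\mu-\sum_{i=1}^na_iY(t_i)\Big)^2\Big)^{1/2}.$$

It is also the minimal worst case error on the unit ball of the reproducing kernel Hilbert space $H(K)$.

For $d=1$ and $\mu=\rho\,dt$ this design problem goes back to Sacks and Ylvisaker (1966, 1970); see Ritter (2000) for a survey. Ritter, Wasilkowski and Woźniakowski (1995), cited below as RWW, consider $K=\bigotimes_{j=1}^dK_j$, where $K_j$ satisfies the Sacks–Ylvisaker conditions (A), (B) and (C) of order $r_j$ together with a boundary condition. Number the variables so that

$$\gamma=r_1=\dots=r_\nu<r_j\qquad\text{for }j>\nu.$$

The integration part of their Theorem 2 states that, for Lebesgue measure $\mu$,

$$e_n(\mu,K)=\Theta\big(n^{-\gamma-1}(\log n)^{(\nu-1)/2}\big).\tag{1.1}$$

The upper bound extends at once to weights that are as smooth as the elements of $H(K)$. That argument does not cover, say, integration over a ball.

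General measures have been studied mainly for the Wiener sheet. Up to a reflection, $e_n(\mu,K)$ is then the minimal $L_2$-discrepancy with real weights. Chen (1985) extended the lower bound of Roth (1954) to measures with a density. The closest earlier work is Ullrich (2026, Theorem 1.3), who shows for $d\ge2$ that the supremum of $e_n(\mu,K)$ over all probability measures lies between

$$c\,n^{-1}(\log n)^{d-3/2}\qquad\text{and}\qquad C\,n^{-1}(\log n)^{d-1/2}.$$

The upper bound is derived from Aistleitner, Bilyk and Nikolov (2018). For probability densities with $\|\rho\|_2\le2$, Ullrich lowers its exponent to $d-1$.

Our aim is to find out how far (1.1) extends, and what replaces it when it fails. For $b\in\mathbb N$, let $\mu_b$ be obtained by averaging $\mu$, in the first $\nu$ variables, over the dyadic cubes $S\subset[0,1]^\nu$ of side $2^{-b}$. Thus $\mu_b(A\times B)=\sum_S\mu(S\times B)|A\cap S|/|S|$. Put

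$$\mathcal M_\beta=\{\mu:\ \|\mu\|\le1,\ \|\mu-\mu_b\|\le2b^{-\beta}\text{ for all }b\in\mathbb N\},\qquad\beta_*=(\nu-2)_+\big(\gamma+\tfrac12\big).$$

The class $\mathcal M_0$ consists of all measures with $\|\mu\|\le1$. A weight whose $L_1$-modulus of continuity is $O(|\log h|^{-\beta})$ belongs to a multiple of $\mathcal M_\beta$. Hölder continuous weights and indicators of convex sets have this property for every $\beta$.

We prove that, under (A) and (B) alone and for $0\le\beta\le\beta_*$,

$$\sup_{\mu\in\mathcal M_\beta}e_n(\mu,K)=\Theta\big(n^{-\gamma-1}(\log n)^{(\nu-1)/2+\beta_*-\beta}\big).\tag{1.2}$$

Under the hypotheses of RWW, we prove (1.1) for every nonsingular measure on $(0,1)^d$ that belongs to a multiple of $\mathcal M_{\beta_*}$. For $\nu\le2$ no smoothness at all is required. For $d=\nu=2$, (1.1) holds if and only if $\mu$ is not singular. For $\nu\ge3$ the exponent $\beta_*$ cannot be lowered. The case $\gamma=\beta=0$ of (1.2) closes the gap above for real weights: the exponent is $d-3/2$, with no further factor.

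The main new tool is a bivariate inequality. A nonnegative function is written as a nonnegative combination of indicators of dyadic rectangles, and the coefficients are controlled by an interpolation argument. This inequality is akin to the bivariate small ball inequalities of Talagrand (1994) and Temlyakov (1995), but it yields estimates that are uniform in the measure. We combine it with Maurey's empirical method [Pisier (1981)] and the construction of Smolyak (1963). The lower bounds adapt known arguments, which are credited where they occur.

Section 2 collects facts about Sobolev spaces and quadrature errors. Section 3 treats the bivariate case, and Section 4 derives upper bounds in higher dimensions. The main theorems and the lower bounds are in Section 5.

**2. Sobolev spaces and quadrature errors.** Let $K$ be a kernel on $[0,1]^2$, let $r\in\mathbb N_0$ and put $M=K^{(r,r)}$. The Sacks–Ylvisaker conditions of order $r$ are as follows.

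(A) $K\in C^{r,r}([0,1]^2)$. On each of the triangles $x<y$ and $x>y$, the derivatives of $M$ up to order two are continuous and extend continuously to the closed triangle. The extensions are marked by $-$ and $+$, respectively.

(B) $\alpha(x)=M_-^{(1,0)}(x,x)-M_+^{(1,0)}(x,x)>0$ on $[0,1]$.

(C) The functions $M_+^{(2,0)}(x,\cdot)$ form a bounded subset of $H(M)$.

The boundary condition of RWW is

$$K^{(0,k)}(\cdot,0)=0\qquad\text{for }0\le k<r.\tag{2.1}$$

Let $W^m$ be the Sobolev space on $[0,1]$ with squared norm $\sum_{k<m}g^{(k)}(0)^2+\|g^{(m)}\|_2^2$. By Theorem 1 and Corollary 1 of RWW, conditions (A)–(C) and (2.1) imply

$$\{g\in W^{r+1}:\ g^{(k)}(0)=g^{(k)}(1)=0\text{ for }k\le r\}\subset H(K).\tag{2.2}$$

The following variant of their theorem does not need (C).

LEMMA 1. *Under* (A), *$H(K)$ is continuously embedded in $W^{r+1}$. Under* (A) *and* (B), *it is a closed subspace of finite codimension, and the two norms are equivalent on it.*

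PROOF. The element $Z(x)=K^{(0,r)}(\cdot,x)$ of $H(K)$ represents the functional $f\mapsto f^{(r)}(x)$. Define a linear map $J$ on step functions by $J1_{[x,y)}=Z(y)-Z(x)$. Integrating $M^{(1,1)}$ over the two triangles gives

$$\|J\varphi\|_K^2=\int\alpha\varphi^2+\iint M^{(1,1)}(x,y)\varphi(x)\varphi(y)\,dx\,dy.$$

Hence $J$ extends to a bounded operator $L_2\to H(K)$, and $f^{(r+1)}=J^*f$ for $f\in H(K)$. This proves the first claim.

Under (B), $J^*J$ is a compact perturbation of an invertible multiplication operator. So the range of $J^*$ has finite codimension in $L_2$, and $H(K)$ has finite codimension in $W^{r+1}$. An operator range of finite codimension is closed, and the open mapping theorem applies. □

From now on $s=\gamma+1$, and $W_l$ is the $l$-fold Hilbert tensor power of $W^s$. Positive constants $c$ and $C$ may depend on the kernels, on $d$ and on $\beta$, and may change from line to line. Dyadic intervals are half open, except that those ending at 1 are closed. The parent of $I$ is $\hat I$, and $[0,1]$ is its own parent. We use three families of operators.

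Let $P_j$ be the $L_2$-projection onto piecewise polynomials of degree at most $s$ on the dyadic intervals of length $2^{-j}$, with $P_{-1}=0$. For $|I|=2^{-j}$ put $\Delta_Ig=1_I\cdot(P_j-P_{j-1})g$.

Let $\Pi_j$ denote interpolation by such piecewise polynomials at the points $i/(s2^j)$, with $\Pi_{-1}=0$. Then

$$(\Pi_j-\Pi_{j-1})g=\sum_{|\kappa|=j}(\Lambda_\kappa g)\,\phi_\kappa.$$

Here $\kappa$ indexes the $s2^j+1$ nodes of level $|\kappa|=j$, $\phi_\kappa$ is the Lagrange basis function, and $\Lambda_\kappa g$ is the value of $g-\Pi_{j-1}g$ at the node. We have $\sum_{|\kappa|=j}|\phi_\kappa|\le C$.

Finally, for $|I|=2^{-b}$, let $V_Ig$ be the restriction of $g-\Pi_bg$ to the closure of $I$, rescaled to $[0,1]$. The number $\Lambda_\kappa g$, and each value of $V_Ig$, is a linear combination of at most $C$ values of $g$.

LEMMA 2. *We have*

$$\sum_I|I|^{-2s}\|\Delta_Ig\|_2^2+\sum_\kappa2^{(2s-1)|\kappa|}(\Lambda_\kappa g)^2\le C\|g\|_{W^s}^2,\tag{2.3}$$

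$$\sum_\kappa2^{2s|\kappa|}(\Lambda_\kappa g)^2\le C\|g\|_{W^{s+1}}^2,\tag{2.4}$$

$$\sum_{|I|=2^{-b}}2^{(2s-1)b}\|V_Ig\|_{W^s}^2\le C\|g\|_{W^s}^2.\tag{2.5}$$

PROOF. Let $E_I$ be the error of best uniform approximation of $g$ on $I$ by polynomials of degree at most $s$. Except at level zero, $\|\Delta_Ig\|_\infty$ and $|\Lambda_\kappa g|$ are at most $CE_{I'}$, where $I'$ is the corresponding interval of the preceding level.

Let $h_{I'}$ be the orthonormal Haar coefficients of $g^{(s)}$. Integrating the Haar series of $g^{(s)}$ on $I$ gives

$$E_I\le|I|^{s-1/2}\sum_{k\ge0}2^{-k/2}\max\{|h_{I'}|:\ I'\subset I,\ |I'|=2^{-k}|I|\}.$$

By the Cauchy–Schwarz inequality, $\sum_I|I|^{1-2s}E_I^2\le C\sum_{I'}h_{I'}^2$, which proves (2.3). The bound $E_I\le C|I|^{s+1/2}\|g^{(s+1)}\|_{L_2(I)}$ gives (2.4). Scaling the inequality $\|g-\Pi_0g\|_{W^s}\le C\|g^{(s)}\|_2$ gives (2.5). □

These are bounds for operators between Hilbert spaces, so they pass to tensor products. Products of the operators are written $\Delta_R$, $\Lambda_\kappa$ and $V_S$. A multi-index $\kappa$ has a level vector $\mathbf j$, with sum $|\kappa|=|\mathbf j|$. The at most $C2^{|\mathbf j|}$ indices with the same $\mathbf j$ form a *layer*.

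For a functional $\sigma$ on a Hilbert space of functions, let $e_n(\sigma)$ be the distance, in the dual norm, from $\sigma$ to the measures with at most $n$ atoms. Fix an integer $L\ge1$ and put

$$[\sigma]=\max_{0\le n\le2^L}(n+1)^se_n(\sigma),\qquad\tau=\frac2{2s+1}.$$

Constants will not depend on $L$. A bound $e_{Cn}(\sigma)\le B(n+1)^{-s}$ for $0\le n\le2^L$ implies $[\sigma]\le C'B$. For Lebesgue measure $\lambda_l$ on $[0,1]^l$, Theorem 3 of RWW gives

$$[\lambda_l]\le CL^{(l-1)/2}\qquad\text{on }W_l.\tag{2.6}$$

LEMMA 3. (i) *We have $[\sum_i\sigma_i]^{1/(s+1)}\le\sum_i[\sigma_i]^{1/(s+1)}$.*

(ii) *Let $U_\kappa$ be linear maps between Hilbert spaces of functions, with $\sum_\kappa w_\kappa^2\|U_\kappa f\|^2\le C\|f\|^2$. Suppose that each value of $U_\kappa f$ is a linear combination of at most $C$ values of $f$. If $\sigma=\sum_\kappa\sigma_\kappa\circ U_\kappa$, then*

$$e_{C\sum n_\kappa}(\sigma)^2\le C\sum_\kappa w_\kappa^{-2}e_{n_\kappa}(\sigma_\kappa)^2,\tag{2.7}$$

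$$[\sigma]^\tau\le C\sum_\kappa\big([\sigma_\kappa]/w_\kappa\big)^\tau.\tag{2.8}$$

PROOF. For (2.7), approximate each $\sigma_\kappa$ separately and use the Cauchy–Schwarz inequality. Given positive numbers $\theta_\kappa$ with sum 1, the integers $n_\kappa=\lceil(n+1)\theta_\kappa\rceil-1$ satisfy $\sum n_\kappa\le n$ and $n_\kappa+1\ge(n+1)\theta_\kappa$. For (i), take $\theta_i$ proportional to $[\sigma_i]^{1/(s+1)}$. For (2.8), take $\theta_\kappa$ proportional to $([\sigma_\kappa]/w_\kappa)^\tau$. □

We shall apply (2.8) together with Hölder's inequality, which for at most $CN$ nonnegative numbers $x_\kappa$ reads

$$\sum_\kappa\big(x_\kappa/N^{s-1/2}\big)^\tau\le C'\Big(\sum_\kappa x_\kappa\Big)^\tau.\tag{2.9}$$

**3. The bivariate case.** In this section $R=I\times J$ ranges over the dyadic rectangles in $[0,1]^2$. The *shape* of $R$ is the vector $\mathbf j$ with $|I|=2^{-j_1}$ and $|J|=2^{-j_2}$. There are $m+1$ shapes of area $2^{-m}$. For $k\in\mathbb N$ put

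$$\ell_k=1+\log k,\qquad\varepsilon_k=k^{-s}\ell_k^{1/2}.$$

We fix the exponents

$$q=4s,\qquad\frac1p=1-\frac1q,\qquad\vartheta=\frac2q,\qquad a=\frac{1-\vartheta}q,\qquad a'=\frac12-\frac1q.$$

They satisfy

$$0<aq<1<(a+a')q,\qquad a=-(1-\vartheta)a'+\vartheta\big(s-\tfrac12\big),\qquad\frac1p=1-\vartheta+\frac\vartheta2.\tag{3.1}$$

LEMMA 4. *Every nonnegative $f\in W_2$ has a pointwise expansion $f=\sum_Rc_R1_R$ with $c_R\ge0$ such that, for all $k$,*

$$\Big(\sum_R(|R|^{-a}c_R)^p\Big)^{1/p}\le Ck^{a+1/p}\ell_k^{-1/q}\Big(\int f+\varepsilon_k\|f\|_{W_2}\Big).$$

PROOF. For a continuous function $g$ on $[0,1]$ put $m_I(g)=\inf_Ig-\inf_{\hat I}g$, except that $m_{[0,1]}(g)=\inf g$. Then $g=\sum_Im_I(g)1_I$, and all terms are nonnegative if $g\ge0$. We apply this first in the second variable and then in the first:

$$u_J(x)=m_J(f(x,\cdot)),\qquad c_{I\times J}=m_I(u_J).$$

This gives the expansion.

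Let $F_I$ be the set of functionals $\delta_x-\delta_{x'}$ with $x,x'\in\hat I$, except that $F_{[0,1]}$ is the set of point evaluations. We have $|m_I(g)-m_I(\tilde g)|\le\sup_{\varphi\in F_I}|\varphi(g-\tilde g)|$. Using this twice, we get

$$c_R\le\omega_R(f):=\sup\{|(\varphi\otimes\varphi')f|:\ \varphi\in F_I,\ \varphi'\in F_J\}.$$

Put $b_R=\|\Delta_Rf\|_\infty$ and

$$N_1=\sum_R|R|^{a'}b_R,\qquad N_p=\Big(\sum_R(|R|^{-a}b_R)^p\Big)^{1/p},\qquad N_2=\Big(\sum_R|R|^{1-2s}b_R^2\Big)^{1/2}.$$

Since $\Delta_Rf$ is a polynomial on $R$, (2.3) gives $N_2\le C\|f\|_{W_2}$. Since $a+1/p<s$, Hölder's inequality on the rectangles of each fixed area shows that $N_p<\infty$. We prove three inequalities.

First,

$$\Big(\sum_R(|R|^{-a}c_R)^p\Big)^{1/p}\le CN_p.\tag{3.2}$$

Let $f_{\mathbf i}$ be the sum of the $\Delta_{R'}f$ over all $R'$ of shape $\mathbf i$. The series $f=\sum_{\mathbf i}f_{\mathbf i}$ converges uniformly. If $R$ has shape $\mathbf j$, Markov's inequality for polynomials gives

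$$\omega_R(f_{\mathbf i})\le C\prod_{l=1}^22^{-(j_l-i_l)_+}\max\{b_{R'}:\ R'\text{ has shape }\mathbf i\text{ and meets }\hat I\times\hat J\}.$$

Each $R'$ occurs for at most $C\prod_l2^{(j_l-i_l)_+}$ rectangles $R$ of shape $\mathbf j$. Hence

$$\Big(\sum_{R\text{ of shape }\mathbf j}\omega_R(f_{\mathbf i})^p\Big)^{1/p}\le C\prod_l2^{-(j_l-i_l)_+/q}\Big(\sum_{R'\text{ of shape }\mathbf i}b_{R'}^p\Big)^{1/p}.$$

The sequence $2^{at-t_+/q}$, $t\in\mathbb Z$, is summable by (3.1). So (3.2) follows from Young's convolution inequality.

Second, $\Delta_{I'}1_I=0$ if $|I'|<|I|$. On each other level, $\Delta_{I'}1_I$ is nonzero for at most two intervals $I'$, and is bounded by $C|I|/|I'|$. Therefore $\sum_{R'}|R'|^{a'}\|\Delta_{R'}1_R\|_\infty\le C|R|^{a'}$, and so $N_1\le C\sum_Rc_R|R|^{a'}$. Split this sum at $|R|=1/k$. For the large rectangles use $\sum_Rc_R|R|=\int f$. For the small ones use Hölder's inequality, (3.2) and

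$$\sum_{|R|<1/k}|R|^{(a+a')q}\le C\ell_kk^{1-(a+a')q}.$$

With $X=\ell_k^{1/q}k^{-a-1/p}N_p$, the result is

$$k^{a'-1}N_1\le C\Big(\int f+X\Big).\tag{3.3}$$

Third, Hölder's inequality and (3.1) give $N_p\le N_1^{1-\vartheta}N_2^\vartheta$, that is,

$$X\le(k^{a'-1}N_1)^{1-\vartheta}(\varepsilon_kN_2)^\vartheta.$$

Insert (3.3). Since $X$ is finite, we obtain $X\le C(\int f+\varepsilon_kN_2)$. Together with (3.2), this proves the lemma. □

For a functional $\sigma$ on $W_2$ define

$$\|\sigma\|_{(k)}=\sup\{|\sigma(f)|:\ \|f\|_\infty+\varepsilon_k\|f\|_{W_2}\le1\}.$$

LEMMA 5. *Let $(x_i,z_i)$ be independent and identically distributed in $\mathbb R\times[0,1]^2$, with $x_i$ bounded. Then*

$$E\Big\|\frac1n\sum_{i=1}^n\big(x_i\delta_{z_i}-E\,x_i\delta_{z_i}\big)\Big\|_{(k)}^2\le\frac{Ck}n\,Ex_1^2.$$

*The constant does not depend on the distribution.*

PROOF. By symmetrization it suffices to show that $E\|G\|_{(k)}^2\le Ck$ for $G=\sum_i\xi_ix_i\delta_{z_i}$. Here the $\xi_i$ are independent random signs, the $x_i$ and $z_i$ are fixed, and $\sum x_i^2=1$. Put

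$$\pi=\sum_ix_i^2\delta_{z_i},\qquad t_R=\sqrt k\,(\pi(R)+|R|),\qquad\zeta_R=(|G(R)|-t_R)_+.$$

For $m\ge q$, Khintchine's inequality gives

$$E\zeta_R^q\le t_R^{q-m}E|G(R)|^m\le C_m\,t_R^{q-m}\pi(R)^{m/2}.$$

The choices $m=2q-2$ and $m=2q$ yield

$$E\zeta_R^q\le C\pi(R)\,k^{1-q/2}\min\{1,(k|R|)^{-1}\}.$$

The numbers $\pi(R)$ sum to 1 over each shape, and $0<aq<1$. Consequently

$$E\sum_R|R|^{aq}\zeta_R^q\le C\ell_kk^{1-q/2-aq}.\tag{3.4}$$

Now let $\|f\|_\infty+\varepsilon_k\|f\|_{W_2}\le1$, and apply Lemma 4 to $f+1$. Since the coefficients are nonnegative,

$$\sum_Rc_Rt_R=\sqrt k\Big(\int(f+1)\,d\pi+\int(f+1)\Big)\le4\sqrt k.$$

Thus, by Hölder's inequality,

$$|G(f)|\le|G(1)|+4\sqrt k+Ck^{a+1/p}\ell_k^{-1/q}\Big(\sum_R|R|^{aq}\zeta_R^q\Big)^{1/q}.$$

The right side does not depend on $f$. By (3.4) its second moment is at most $Ck$. □

For a measure with $\|\mu\|=1$, its *empirical measure* of size $n$ is $n^{-1}\sum_i\frac{d\mu}{d|\mu|}(t_i)\,\delta_{t_i}$, where the $t_i$ are drawn independently from $|\mu|$. Its mean is $\mu$.

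PROPOSITION 1. *For every functional $\sigma$ on $W_2$ and every $n\ge0$,*

$$e_n(\sigma)\le C\varepsilon_{n+1}\|\sigma\|_{(n+1)}.$$

*In particular, $e_n(\mu)\le C\varepsilon_{n+1}\|\mu\|$ for every measure $\mu$.*

PROOF. Let $S_n=\sup_{\|\mu\|\le1}e_n(\mu)$. Apply the Hahn–Banach theorem to the diagonal of $C([0,1]^2)\oplus W_2$. This splits $\sigma$ into a measure of total variation at most $\|\sigma\|_{(k)}$ and a functional of norm at most $\varepsilon_k\|\sigma\|_{(k)}$. Hence

$$e_n(\sigma)\le(S_n+\varepsilon_k)\|\sigma\|_{(k)}.\tag{3.5}$$

By Lemma 5 there is an integer $B$, independent of $k$, with the following property. Every $\mu$ with $\|\mu\|=1$ has an empirical measure $Q$ of size $Bk$ such that $\|\mu-Q\|_{(k)}\le2^{-s-1}$. Applying (3.5) to $\mu-Q$ gives

$$S_{2Bk}\le2^{-s-1}(S_{Bk}+\varepsilon_k).$$

Since $\varepsilon_{2k}\ge2^{-s}\varepsilon_k$, induction gives $S_{Bk}\le C\varepsilon_k$ for $k=1,2,4,\dots$. By monotonicity $S_n\le C\varepsilon_{n+1}$. Now use (3.5) with $k=n+1$. □

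**4. Upper bounds in the multivariate case.** We first work on $W_\nu$, where all variables have the same smoothness.

PROPOSITION 2. *Let $\nu\ge2$ and $b\in\mathbb N\cup\{\infty\}$. Let $\Pi$ apply $\Pi_b$ in each of the variables $3,\dots,\nu$, where $\Pi_\infty$ is the identity. Every measure $\mu$ satisfies*

$$[\mu\circ\Pi]\le C\|\mu\|\,L^{1/2}\min(b,L)^{s(\nu-2)}\qquad\text{on }W_\nu.$$

*On $W_1$ we have $[\mu]\le C\|\mu\|$.*

PROOF. Let $\|\mu\|=1$, and let $Q$ be the empirical measure of size $n\le2^L$.

On $W_1$, choose $2^j\le n<2^{j+1}$ and use the rule $Q+(\mu-Q)\circ\Pi_j$, which has at most $Cn$ nodes. Its expected squared error is at most

$$n^{-1}\sup_t\|\delta_t\circ(\mathrm{id}-\Pi_j)\|^2\le Cn^{-2s},$$

by (2.5).

For $\nu=2$ the claim follows from Proposition 1. Let $\nu\ge3$ and $h=\min(b,L)^{\nu-2}$. For $n<h$ the zero rule suffices, so assume that $N=n/h\ge1$. Expanding in the last $\nu-2$ variables, we have

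$$(\mu-Q)\circ\Pi=\sum_\kappa\sigma_\kappa\circ\Lambda_\kappa,\qquad\sigma_\kappa(g)=(\mu-Q)(g\otimes\phi_\kappa),\quad g\in W_2.$$

The sum runs over the layers with all $j_l\le b$. Put $n_\kappa=\lfloor N2^{-|\kappa|}\rfloor$. Then $\sum n_\kappa\le CNh=Cn$, and $Q\circ\Pi$ also has at most $Cn$ atoms. Proposition 1 and Lemma 5 give

$$E\,e_{n_\kappa}(\sigma_\kappa)^2\le\frac{CL}n(n_\kappa+1)^{1-2s}\int\phi_\kappa^2\,d|\mu|.$$

On each layer $\sum\phi_\kappa^2\le C$. By (2.3) and (2.7),

$$e_{Cn}(\mu\circ\Pi)^2\le\frac{CL}n\sum_{\mathbf j:\ j_l\le b}\max(2^{|\mathbf j|},N)^{1-2s}\le\frac{CL}n\,hN^{1-2s}=CLh^{2s}n^{-2s}.\qquad\square$$

In particular, for every $\nu\ge1$,

$$[\mu]\le C\|\mu\|\,L^{(\nu-1)/2+\beta_*}\qquad\text{on }W_\nu.\tag{4.1}$$

The next result bridges (2.6) and (4.1).

PROPOSITION 3. *Let $\nu\ge3$ and $1\le b\le L$. If $\mu$ has a density that is constant on the dyadic cubes of side $2^{-b}$, then*

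$$[\mu]\le C\|\mu\|\,L^{(\nu-1)/2}\big(1+b^{\beta_*}(b/L)^{1/2}\big)\qquad\text{on }W_\nu.\tag{4.2}$$

PROOF. Let $\|\mu\|=1$ and $T=\mathrm{id}-\Pi_b$. For $u\subset\{1,\dots,\nu\}$, let $\sigma_u$ be $\mu$ composed with $T$ in the variables of $u$ and with $\Pi_b$ in the others. Then $\mu=\sum_u\sigma_u$, so by Lemma 3(i) it suffices to bound each $[\sigma_u]$. Put $l=|u|$ and $k=\nu-l$.

If $l\le2$, we may assume $u\subset\{1,2\}$. Since $T$ and $\Pi_b$ are bounded in the uniform norm, $\sigma_u=\mu'\circ\Pi$ for a measure with $\|\mu'\|\le C$. Proposition 2 gives

$$[\sigma_u]\le CL^{1/2}b^{s(\nu-2)}=CL^{(\nu-1)/2}b^{\beta_*}(b/L)^{(\nu-2)/2},$$

as required.

Now let $l\ge3$, and let $S$ range over the $2^{bl}$ dyadic cubes of side $2^{-b}$ in the variables of $u$. Because the density is constant in these variables on each $S$,

$$\sigma_u=\sum_S\big(\lambda_l\otimes(\eta_S\circ\Pi_b^{\otimes k})\big)\circ V_S,\qquad\eta_S(A)=\mu(S\times A),$$

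and $\sum_S\|\eta_S\|\le1$. By (2.5), (2.8) and (2.9),

$$[\sigma_u]\le C\sup\big[\lambda_l\otimes(\eta\circ\Pi_b^{\otimes k})\big],$$

where the supremum is over the measures $\eta$ on $[0,1]^k$ with $\|\eta\|\le1$. We distinguish three cases.

*Case $k=0$.* The bound is $CL^{(\nu-1)/2}$ by (2.6).

*Case $k=1$.* Write $\lambda_l\otimes(\eta\circ\Pi_b)=\sum_{|\kappa|\le b}\eta(\phi_\kappa)\,\lambda_l\circ\Lambda_\kappa$. There are $b+1$ layers. So (2.3), (2.6), (2.8) and (2.9) give the bound

$$CL^{(l-1)/2}b^{s+1/2}=CL^{(\nu-1)/2}b^s(b/L)^{1/2}.$$

Here $\nu\ge4$, and hence $s\le2s-1\le\beta_*$.

*Case $k\ge2$.* The measure $\eta'=\eta\circ\Pi_b^{\otimes k}$ has total variation at most $C$, and it has at most $2^{i_0}$ atoms for some $1\le i_0\le Cb$. Apply Proposition 2 in dimension $k$, with $\Pi$ the identity and with $i_0$ in place of $L$. It provides measures $Q_i$ with at most $2^i$ atoms such that

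$$\|\eta'-Q_i\|_{W_k^*}\le C2^{-is}b^{s(k-2)+1/2},\qquad0\le i\le i_0.$$

We take $Q_{i_0}=\eta'$ and $Q_{-1}=0$.

If a measure $Q$ has at most $N$ atoms, then tensoring it with a rule for $\lambda_l$ with $\lfloor n/N\rfloor$ nodes shows that $[\lambda_l\otimes Q]\le N^s[\lambda_l]\,\|Q\|_{W_k^*}$. Apply this to the $i_0+1$ differences $Q_i-Q_{i-1}$. Lemma 3(i) then gives the bound

$$CL^{(l-1)/2}b^{s+1}b^{s(k-2)+1/2}=CL^{(\nu-1)/2}b^{(k-1)(s-1/2)+1}(b/L)^{k/2}.$$

Since $s\ge1$ and $\nu-2\ge k+1$, we have $(k-1)(s-\frac12)+1\le\beta_*$. □

We now add the smoother variables. If every $K_j$ satisfies (A), then Lemma 1 gives a continuous embedding

$$H(K)\subset W:=W_\nu\otimes(W^{s+1})^{\otimes(d-\nu)}.$$

For a measure $\mu$ on $D$ and a function $g$ of the last $d-\nu$ variables, define a measure $\mu^g$ on $[0,1]^\nu$ by $\mu^g(f)=\mu(f\otimes g)$. Then $\mu=\sum_\kappa\mu^{\phi_\kappa}\circ\Lambda_\kappa$ on $W$. By (2.4), (2.8) and (2.9),

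$$[\mu]^\tau\le C\sum_{\mathbf j\in\mathbb N_0^{d-\nu}}2^{-\tau|\mathbf j|/2}\Big(\sum_{\kappa\text{ in layer }\mathbf j}[\mu^{\phi_\kappa}]\Big)^\tau.\tag{4.3}$$

On each layer $\sum\|\mu^{\phi_\kappa}\|\le C\|\mu\|$. This proves the following corollary.

COROLLARY 1. *The bound* (4.1) *holds on $W$ for every measure on $D$. If $\nu\ge3$, $1\le b\le L$ and $\mu=\mu_b$, then* (4.2) *holds on $W$.*

**5. Minimal errors for general measures.** Throughout this section $K=\bigotimes_{j=1}^dK_j$, and the conditions on $K_j$ are those of order $r_j$. The following two theorems are our main results.

THEOREM 1. *Assume that every $K_j$ satisfies* (A) *and* (B), *and let $0\le\beta\le\beta_*$. Then*

$$\sup_{\mu\in\mathcal M_\beta}e_n(\mu,K)=\Theta\big(n^{-\gamma-1}(\log n)^{(\nu-1)/2+\beta_*-\beta}\big).$$

*The upper bound requires only* (A).

THEOREM 2. *Assume that every $K_j$ satisfies* (A), (B), (C) *and* (2.1). *Let $\mu$ be a finite signed measure on $(0,1)^d$ with $\|\mu-\mu_b\|=O(b^{-\beta_*})$, which is no restriction if $\nu\le2$. Let $\bar\mu$ be the marginal of $|\mu|$ in the first $\nu$ variables.*

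(i) *If $\bar\mu$ is not singular with respect to Lebesgue measure, then*

$$e_n(\mu,K)=\Theta\big(n^{-\gamma-1}(\log n)^{(\nu-1)/2}\big).$$

(ii) *If $\nu=2$ and $\bar\mu$ is singular, then $e_n(\mu,K)=o\big(n^{-\gamma-1}(\log n)^{1/2}\big)$.*

For the lower bounds write $K=K'\otimes K''$, where $K'$ consists of the first $\nu$ factors. Testing with functions $f\otimes g$ shows that

$$e_n(\mu^g,K')\le\|g\|_{K''}\,e_n(\mu,K).\tag{5.1}$$

We also need a family of test functions.

LEMMA 6. *Let $K_1,\dots,K_\nu$ satisfy* (A) *and* (B). *For $j\le\nu$ and each dyadic $I$, let $\psi_{j,I}\in H(K_j)$ vanish outside $I$. On $I$, let it be a polynomial with zeros of order at least $s$ at both endpoints. Assume that the degrees and the uniform norms are bounded. For dyadic boxes $R=I_1\times\dots\times I_\nu$ put $\psi_R=\bigotimes_j\psi_{j,I_j}$. Then every functional $\sigma$ on $H(K')$ satisfies*

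$$\sum_R|R|^{2s-1}\sigma(\psi_R)^2\le C\|\sigma\|_{H(K')^*}^2.$$

PROOF. Fix $j$ and put $\chi_I=|I|^{s-1/2}\psi_{j,I}^{(s)}$. This function has mean zero, and on $I$ it satisfies $|\chi_I|\le C|I|^{-1/2}$ and $|\chi_I'|\le C|I|^{-3/2}$. Hence $|\int\chi_I\chi_{I'}|\le C(|I'|/|I|)^{3/2}$ for $I'\subset I$. By Schur's test with weights $|I|^{1/2}$, the Gram matrix of the $\chi_I$ is bounded on $\ell_2$. Lemma 1 now gives

$$\Big\|\sum_Ix_I\psi_{j,I}\Big\|_{K_j}^2\le C\sum_I|I|^{1-2s}x_I^2.$$

Take tensor products and pass to adjoints. □

PROOF OF THEOREM 1. *Upper bound.* Take $L=\lceil\log_2n\rceil$ and work on $W$. For $\beta=0$ the bound is contained in Corollary 1.

Let $\beta>0$, so that $\nu\ge3$, and let $2^m\le L<2^{m+1}$. Write

$$\mu=\sum_{i=0}^m\sigma_i+(\mu-\mu_{2^m}),\qquad\sigma_0=\mu_1,\quad\sigma_i=\mu_{2^i}-\mu_{2^{i-1}}.$$

We have $\|\sigma_i\|\le C2^{-i\beta}$ and $\|\mu-\mu_{2^m}\|\le CL^{-\beta}$. Since $\beta\le\beta_*$, Corollary 1 gives

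$$[\sigma_i]\le CL^{(\nu-1)/2}\big(2^{-i\beta}+L^{\beta_*-\beta}2^{(i-m)/2}\big),\qquad[\mu-\mu_{2^m}]\le CL^{(\nu-1)/2+\beta_*-\beta}.$$

Summing the geometric series in Lemma 3(i) proves the upper bound.

*Lower bound: reductions.* Fix $g\in H(K'')$ with $\int|g|=1$. By (5.1), applied to products of a measure on $[0,1]^\nu$ with the density $g$, we may assume $d=\nu$.

It also suffices to treat $\beta=0$. Indeed, the unit ball of $H(K)$ is uniformly Hölder continuous with exponent $1/2$. So if $\|\mu\|\le1$, then $e_n(\mu_b,K)\ge e_n(\mu,K)-C2^{-b/2}$, and $b^{-\beta}\mu_b\in\mathcal M_\beta$. Now take $b=\lceil(2s+2)\log_2n\rceil$.

By Lemma 1, $H(K_j)$ has finite codimension in $W^s$. A dimension count therefore provides functions as in Lemma 6 with $\int\psi_{j,I}^2=|I|$.

For $\nu=1$, choose $2n\le2^m<4n$. In each interval $I$ of length $2^{-m}$, place mass $2^{-m}$ at a point where $|\psi_{1,I}|\ge1$. At least half of these intervals contain no node, and Lemma 6 gives an error of at least $c2^{-ms}$.

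For $\nu\ge2$ we compare an entropy estimate with a count of the possible designs, as Ullrich (2026) does for $s=1$. The entropy estimate is a dual form of the small ball bound for the Wiener sheet. That bound is due to Talagrand (1994) for $\nu=2$, and to Bilyk, Neumayer and Ullrich (2026) and Wengiel (2026) in general. We include a direct proof for our test functions, without claiming the estimate as new.

*Lower bound: an exponential moment.* Let $m$ be large. The dyadic boxes of volume $2^{-m}$ have $A=\binom{m+\nu-1}{\nu-1}$ shapes, and their number is $N=2^mA$. Define

$$v(t)=A^{-1/2}(\psi_R(t))_{|R|=2^{-m}}\in\mathbb R^N.$$

Then $\|v(t)\|\le C$ and $\int\|v(t)\|^2dt=1$.

Fix $t$, and let $t'$ be uniform on $D$. Let $h_j$ be the largest level at which $t_j$ and $t_j'$ lie in the same dyadic interval, and put $h=\sum_jh_j-m$. If $h<0$, then $y=\langle v(t),v(t')\rangle$ vanishes. Otherwise at most $(h+1)^{\nu-1}$ of the boxes contain both points, so

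$$|y|\le C\min\{1,(h+1)^{\nu-1}/A\}\le C(h+1)/m.$$

A given value $h\ge0$ has probability at most

$$2^{-m-h}\binom{m+h+\nu-1}{\nu-1}\le2^{-m-h}A(h+1)^{\nu-1}.$$

Consequently, for $0\le\theta\le cm$,

$$E\cosh(\theta y)-1\le\theta^2E\,y^2e^{\theta|y|}\le\frac{C\theta^2}N\sum_{h\ge0}(h+1)^{3(\nu-1)}2^{-h/2}\le\frac{C\theta^2}N.\tag{5.2}$$

*Lower bound: entropy.* Put $k=\lfloor N/m\rfloor$. Let $U_i=(\xi_i,t_i)$, $i\le k$, be independent pairs, each consisting of a random sign and an independent uniform point. With an independent standard Gaussian vector $\Gamma$ in $\mathbb R^N$, define

$$X=\sum_{i=1}^k\xi_iv(t_i),\qquad\tilde X=X+\sqrt{k/N}\,\Gamma.$$

Write $\mathcal I$ for mutual information. The Donsker–Varadhan inequality states that

$$\mathcal I(U_1;\tilde X)\ge EF(U_1,\tilde X)-\log Ee^{F(U_1',\tilde X)},$$

where $U_1'$ is a copy of $U_1$ independent of $\tilde X$. Take $F(U_1,\tilde X)=\theta\xi_1\langle\tilde X,v(t_1)\rangle$. The first term equals $\theta$. By (5.2), the logarithm is at most $C\theta^2k/N\le C\theta^2/m$. Choose $\theta$ to be a small multiple of $m$. Since the $U_i$ are independent, $U=(U_i)_i$ satisfies

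$$\mathcal I(U;\tilde X)\ge\sum_i\mathcal I(U_i;\tilde X)\ge c_0N\tag{5.3}$$

for a constant $c_0>0$.

*Lower bound: counting.* Let $\mathcal V_n$ be the set of linear combinations of $n$ vectors $v(t)$. On each dyadic cube of side $2^{-m}$, the map $v$ is a polynomial of bounded degree. Thus $\mathcal V_n$ is covered by $2^{m\nu n}$ subspaces of dimension at most $Cn$. Its part in a ball of radius $CN$ therefore lies within distance 1 of a set $\mathcal Z$ with $\log\#\mathcal Z\le Cnm$.

Put $\eta=\sqrt{c_0}/2$, and suppose that $\operatorname{dist}(X,\mathcal V_n)\le\eta\sqrt k$ for every outcome. Since $\|X\|\le CN$, a nearest point $Z\in\mathcal Z$ satisfies $\|X-Z\|\le2\eta\sqrt k$ for large $m$. The formula for the relative entropy of two Gaussian shifts gives

$$\mathcal I(U;\tilde X)\le\log\#\mathcal Z+\mathcal I(U;\tilde X\mid Z)\le Cnm+\frac{E\|X-Z\|^2}{2k/N}\le Cnm+\frac{c_0N}2.$$

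This contradicts (5.3) if $nm\le c_1N$ with $c_1$ small.

In that case some outcome has $\operatorname{dist}(X,\mathcal V_n)>\eta\sqrt k$. For the corresponding measure $\mu=k^{-1}\sum_i\xi_i\delta_{t_i}\in\mathcal M_0$, Lemma 6 yields

$$e_n(\mu,K)\ge c\,2^{-m(s-1/2)}A^{1/2}k^{-1/2}\ge c\,2^{-ms}m^{1/2}.$$

For large $n$, the least $m$ with $nm\le c_1N$ satisfies $2^m=\Theta(n(\log n)^{2-\nu})$. The error is therefore at least $c\,n^{-s}(\log n)^{s(\nu-2)+1/2}$. Since $s(\nu-2)+\frac12=\frac{\nu-1}2+\beta_*$, the proof is complete. □

PROOF OF THEOREM 2. (i) The upper bound follows from Theorem 1 with $\beta=\beta_*$. For the lower bound we use the method of Roth (1954), as in Chen (1985) and Temlyakov (1990). Constants may now depend on $\mu$.

Take a countable family of finite sums of products of smooth compactly supported functions that is uniformly dense in $C_0((0,1)^{d-\nu})$. By (2.2) it lies in $H(K'')$. Suppose that $\mu^g$ were singular for every $g$ in this family. These measures would be carried by a common null set, which would then carry $\bar\mu$. So some $\mu^g$ is not singular. By (5.1) we may assume that $d=\nu$, and that the absolutely continuous part of $\mu$ has a density $\rho\ne0$.

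Let $\psi_{j,I}$ be the function $x^s(1-x)^s$, rescaled to $I$ and normalized to have integral $|I|$. It belongs to $H(K_j)$ by (2.2). Define

$$\rho_{\mathbf j}=\sum_{R\text{ of shape }\mathbf j}|R|^{-1}\mu(\psi_R)1_R.$$

Then $\rho_{\mathbf j}\to\rho$ in measure as $\min_lj_l\to\infty$. This is clear if $\mu$ has a continuous density or is carried by a compact null set. Sums of such measures are dense in total variation, and $\|\rho_{\mathbf j}\|_1\le C\|\mu\|$, so it holds in general.

Hence there are $\eta>0$ and $j_0$ with the following property. If $\min_lj_l\ge j_0$, then at least $\eta2^{|\mathbf j|}$ boxes of shape $\mathbf j$ satisfy $|\mu(\psi_R)|\ge\eta|R|$. Choose $2n\le\eta2^m<4n$. For large $n$ there are at least $cm^{\nu-1}$ such shapes with $|\mathbf j|=m$. In each of them, at least $\eta2^{m-1}$ of these boxes contain no node. Lemma 6 gives $e_n(\mu,K)^2\ge c\,2^{-2sm}m^{\nu-1}$.

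(ii) We show that $[\mu]=o(\sqrt L)$ as $L\to\infty$. Every $\mu^{\phi_\kappa}$ is singular. By (4.1), (4.3) and dominated convergence, it suffices to treat $d=2$.

Fix $b$ and put $T=\mathrm{id}-\Pi_b$. The measure $\mu-\mu\circ(T\otimes T)$ is carried by finitely many lines parallel to the axes. By the univariate part of Proposition 2, its value of $[\,\cdot\,]$ is bounded independently of $L$.

Next, $\mu\circ(T\otimes T)=\sum_S\eta_S\circ V_S$, where $\eta_S$ is the rescaled restriction of $\mu$ to the dyadic square $S$ of side $2^{-b}$. Let $p_b$ equal $|\mu|(S)/|S|$ on $S$. From (2.5), (2.8), (4.1) and Lemma 3(i) we obtain

$$\limsup_{L\to\infty}\big([\mu]/\sqrt L\big)^\tau\le C\sum_S\big(|S|^{s-1/2}|\mu|(S)\big)^\tau=C\int p_b^\tau.$$

Since $\mu$ is singular, $p_b\to0$ almost everywhere. The $p_b$ are bounded in $L_1$ and $\tau<1$, so the integral tends to zero as $b\to\infty$. □

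The smoothness assumption of Theorem 2 is sharp even for a single weight.

COROLLARY 2. *Assume* (A) *and* (B), *and let $\nu\ge3$ and $0<\beta<\beta_*$. There is a measure $\mu\in\mathcal M_\beta$ with a density such that*

$$\limsup_{n\to\infty}\,n^{\gamma+1}(\log n)^{-(\nu-1)/2}e_n(\mu,K)=\infty.$$

PROOF. By (5.1) we may assume $d=\nu$. Then $\mathcal M_\beta$ is the unit ball of a Banach space of integrable functions. In this space the sets

$$F_k=\{\mu:\ e_n(\mu,K)\le kn^{-s}(\log n)^{(\nu-1)/2}\text{ for all }n\ge2\}$$

are closed. If they covered the space, Baire's theorem would show that some $F_k-F_k$ contains a ball around zero. Since $e_{2n}(\mu-\mu',K)\le e_n(\mu,K)+e_n(\mu',K)$, this would contradict Theorem 1. □

REMARK 1. By the Jordan decomposition, the case $\beta=0$ of Theorem 1 remains true if the supremum is restricted to probability measures. The kernel $1-\max(x,y)$ satisfies (A) and (B) with $r=0$. Hence, for $d\ge2$, the minimal $L_2$-discrepancy with real weights for the worst probability measure has order $n^{-1}(\log n)^{d-3/2}$.

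REMARK 2. Our upper bounds are existence results. The designs depend on $\mu$, and the coefficients $a_i$ may be negative, whereas the upper bound of Aistleitner, Bilyk and Nikolov (2018) holds with equal coefficients. For $\nu\ge3$ we have not determined the order for the worst bounded weight. The $L_2$-approximation part of Theorem 2 of RWW is not addressed here.

## REFERENCES

AISTLEITNER, C., BILYK, D. and NIKOLOV, A. (2018). Tusnády's problem, the transference principle, and non-uniform QMC sampling. In *Monte Carlo and Quasi-Monte Carlo Methods* 169–180. Springer, Cham.

BILYK, D., NEUMAYER, S. and ULLRICH, T. (2026). The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495.

CHEN, W. W. L. (1985). On irregularities of distribution and approximate evaluation of certain functions. *Quart. J. Math. Oxford* **36** 173–182.

PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle* 1980–1981, Exp. 5. École Polytechnique, Palaiseau.

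RITTER, K. (2000). *Average-Case Analysis of Numerical Problems. Lecture Notes in Math.* **1733**. Springer, Berlin.

RITTER, K., WASILKOWSKI, G. W. and WOŹNIAKOWSKI, H. (1995). Multivariate integration and approximation for random fields satisfying Sacks–Ylvisaker conditions. *Ann. Appl. Probab.* **5** 518–540.

ROTH, K. F. (1954). On irregularities of distribution. *Mathematika* **1** 73–79.

SACKS, J. and YLVISAKER, D. (1966). Designs for regression problems with correlated errors. *Ann. Math. Statist.* **37** 66–89.

SACKS, J. and YLVISAKER, D. (1970). Designs for regression problems with correlated errors III. *Ann. Math. Statist.* **41** 2057–2074.

SMOLYAK, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* **4** 240–243.

TALAGRAND, M. (1994). The small ball problem for the Brownian sheet. *Ann. Probab.* **22** 1331–1354.

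TEMLYAKOV, V. N. (1990). On a way of obtaining lower estimates for the errors of quadrature formulas. *Mat. Sbornik* **181** 1403–1413 (in Russian).

TEMLYAKOV, V. N. (1995). An inequality for trigonometric polynomials and its application for estimating the entropy numbers. *J. Complexity* **11** 293–307.

ULLRICH, M. (2026). Discrepancy and numerical integration for the worst measure. arXiv:2611.37951.

WENGIEL, N. (2026). Resolving Tusnády's problem. arXiv:2611.06998.
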